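\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{arrows,automata,positioning}

\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newtheorem{thm}{Theorem}
\newtheorem{con}[thm]{Conjecture}
\newtheorem{df}[thm]{Definition}

\begin{document}
\title{Exactly one path: a square-root law for automatic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kjos-Hanssen defined $A^\dag(x)$ as the least number of states of a
nondeterministic automaton for which $x$ is the only word of its length with
exactly one accepting path. He found a word for which this is smaller than the
usual nondeterministic automatic complexity $A_N^\pi(x)$.
We ask how much smaller it is in general.

Every word of length $n$ has $A^\dag(x)\le 2\sqrt n+3$, and almost every binary
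word has $A^\dag(x)\ge\sqrt{n/2}-1$, whereas $A_N^\pi(x)$ is typically about
$n/2$. Some binary words with $A_N^\pi(x)\sim n/2$ have
$A^\dag(x)\sim\log_2 n$, which is asymptotically the least possible.

A set of $f$ independent uniformly random binary words of length $n$, where
$f\le 2^{(1-\eps)n}$ for a fixed $\eps>0$, has $A^\dag=\Theta(\sqrt{fn})$ with
probability tending to $1$. For an arbitrary set of $f$ binary words of length
$n$ we obtain the upper bound $O(f\sqrt{n\log n})$.
\end{abstract}

\section{Introduction}

Automatic complexity, due to Shallit and Wang \cite{SW}, measures a word $x$ of
length $n$ by the smallest automaton that singles it out among the words of that
length. For a nondeterministic finite automaton (NFA) this has several readings.
Requiring that $x$ be the only accepted word of length $n$ gives the
word-counting complexity $A_N^\omega(x)$. Requiring in addition that $x$ have
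only one accepting path gives the path-counting complexity $A_N^\pi(x)$.
By Hyde's theorem \cite{HK},
\[
  A_N^\omega(x)\le A_N^\pi(x)\le\lfloor n/2\rfloor+1,
\]
and both are $(\frac12-o(1))n$ for almost all binary words
\cite{Incompressibility,CKKRS}.

A third reading appears in \cite{Few}, as evidence that the order of the
quantifiers in the definition of $A_N^\pi$ matters. We state it for sets as well
as for words. Unless otherwise stated, words are binary, logarithms are to base
$2$, and an NFA has one start state, one accept state and no $\eps$-transitions.

\begin{df}
Let $U_n(M)$ be the set of words of length $n$ that have exactly one accepting
path in the NFA $M$. For $\F\subseteq\{0,1\}^n$, let $A^\dag(\F)$ be the least
number of states of an NFA $M$ with $U_n(M)=\F$. Let $A^\dag(x)=A^\dag(\{x\})$.
\end{df}

Clearly $A^\dag(x)\le A_N^\pi(x)$, and in \cite{Few} it is shown that
$x=010111010$ has $A^\dag(x)\le4<5=A_N^\pi(x)$. We know of no later work on
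$A^\dag$, nor of a better general bound than Hyde's.
It turns out that the change of quantifiers changes the order of growth.

\begin{thm}\label{upper}
Every word $x$ of length $n\ge1$, over any alphabet, satisfies
$A^\dag(x)\le2\sqrt n+3$.
\end{thm}
\begin{proof}
Let $d$ be the integer nearest to $\sqrt n$. Then
$d(d+1)=(d+\frac12)^2-\frac14\ge n-\frac14$, so $d(d+1)\ge n$.
Take a start state $s$, states $u_j$ indexed modulo $d$, and states $v_j$ indexed
modulo $d+1$. The accept state is $v_n$. The transitions (Figure \ref{cycles}) are
\begin{itemize}
\item $s\to u_1$ and $s\to v_1$, on the letter $x_1$;
\item $u_j\to u_{j+1}$ and $v_j\to v_{j+1}$, on every letter;
\item for $2\le i\le n$, $u_{i-1}\to v_i$, on every letter other than $x_i$.
\end{itemize}
An accepting path of length $n$ either enters the $v$-cycle at its first step, or
crosses from the $u$-cycle at some step $j\ge2$. If the crossing uses a transition
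made for the index $i$, then $j-1\equiv i-1\pmod d$ and
$i+(n-j)\equiv n\pmod{d+1}$, so $j=i$. Conversely, that transition can be used at
step $i$. Thus a word $y$ of length $n$ has no accepting path if $y_1\ne x_1$, and
otherwise it has exactly
\[
  1+\abs{\{i:y_i\ne x_i\}}
\]
of them. There are $2d+2\le2\sqrt n+3$ states.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[shorten >=1pt,auto]
  \node[state,initial]   (s)  at (0,0)    {$s$};
  \node[state]           (u1) at (2,1)    {$u_1$};
  \node[state]           (ui) at (4.5,1)  {$u_{i-1}$};
  \node[state]           (v1) at (2,-1)   {$v_1$};
  \node[state]           (vi) at (5.5,-1) {$v_i$};
  \node[state,accepting] (vn) at (8,-1)   {$v_n$};
  \path[->] (s) edge node {$x_1$} (u1)
            (s) edge node [swap] {$x_1$} (v1)
            (ui) edge node {$a\ne x_i$} (vi);
  \path[->,dashed] (u1) edge (ui) (ui) edge [bend right=50] (u1)
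            (v1) edge (vi) (vi) edge (vn) (vn) edge [bend left=30] (v1);
\end{tikzpicture}
\caption{The automaton of Theorem \ref{upper}, with one crossing shown.
The dashed cycles have lengths $d$ and $d+1$ and read every letter.}
\label{cycles}
\end{figure}

A matching lower bound comes from counting.

\begin{thm}\label{count}
Let $X_1,\dots,X_f$ be independent and uniform on $\{0,1\}^n$, and let $q,m\ge0$.
The probability that some NFA $M$ with at most $q$ states has
$X_1,\dots,X_f\in U_n(M)$ and $\abs{U_n(M)}\le2^m$ is at most
$2^{2q^2+1-f(n-m)}$.
\end{thm}
\begin{proof}
We may assume that $q$ is a positive integer. After adding isolated states and
renaming, the states are $1,\dots,q$, the start state is $1$, and the accept state
is $1$ or $2$. This leaves at most $2^{2q^2+1}$ automata, and each succeeds with
probability at most $2^{-f(n-m)}$.
\end{proof}

\begin{thm}\label{law}
The proportion of words $x\in\{0,1\}^n$ with
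\[
  \sqrt{n/2}-1\le A^\dag(x)\le2\sqrt n+3
\]
tends to $1$ as $n\to\infty$.
\end{thm}
\begin{proof}
Use Theorem \ref{upper}, and Theorem \ref{count} with $f=1$, $m=0$ and
$q=\sqrt{n/2}-1$, where the bound is $2^{3-2\sqrt{2n}}$.
\end{proof}

So the transition table, which has about $2q^2$ bits, can be made to determine a
constant multiple of $q^2$ letters. The rest of the paper carries this over to the
other objects of \cite{Few}, and finds how small $A^\dag$ can be.
\begin{itemize}
\item Theorem \ref{structure}: for a random word and large $k$, a model that saves
$k$ bits costs $\Theta(\sqrt k)$ states.
\item Theorems \ref{subset} and \ref{gap}: if $A^\dag(x)=q$ then
$A_N^\pi(x)\le q2^{q-1}$, and binary words attain $2^{q-o(q)}$.
\item Theorem \ref{allsets}: every set of $f$ words of length $n$ has
$A^\dag=O(f\sqrt{n\log n})$. The corresponding Chambers--Hyde bound for $A_N^\pi$
is $f\lfloor n/2\rfloor+1$ \cite{Few}.
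\item Theorem \ref{randomsets}: a random set of $f\le2^{(1-\eps)n}$ words of length
$n$ has $A^\dag=\Theta(\sqrt{fn})$ with probability tending to $1$.
\end{itemize}
We have not determined the best constants in Theorem \ref{law}, and we leave the
following open.

\begin{con}\label{conj}
Every set $\F\subseteq\{0,1\}^n$ of size $f\ge1$ has $A^\dag(\F)=O(\sqrt{fn})$.
\end{con}

The closest earlier constructions that we know concern state complexity. It is
folklore that the unary words of length other than $n$ are recognized by an NFA
with $O(\sqrt n)$ states; see Gasarch et al.\ \cite{Gasarch}. That construction also
uses coprime cycles, but it has only a length to store. Gruber and Holzer \cite{GH}
recognize any subset of $\{0,1\}^n$ with $O(2^{n/2})$ states by storing it in the
transitions between a prefix tree and a suffix tree. Among other variants of
automatic complexity, the probabilistic one is now known to be at most $3$
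\cite{Three}. Its transitions carry arbitrary real probabilities, so it has no
analogue of Theorem \ref{count}.

\section{Tests}

We isolate the two ideas in the proof of Theorem \ref{upper}. The first is to let a
second accepting path report an error.

\begin{df}
A \emph{test} is an NFA that may have any number of start and accept states.
A word \emph{fails} the test if it has an accepting path, and \emph{passes}
otherwise.
\end{df}

\begin{thm}\label{union}
Let $n\ge2$. If $\F$ is the set of words of length $n$ that pass each of several
tests, having $q$ states in all, then $A^\dag(\F)\le q+3$.
\end{thm}
\begin{proof}
Take the disjoint union of the tests and of a state $h$ that is a start state, is an
accept state, and has a loop on each letter. Add states $s$ and $t$. For each old
state $p$, put in $s\to p$ on the letter $a$ if some old start state goes to $p$ on
$a$, and put in $p\to t$ on $a$ if $p$ goes to some old accept state on $a$. Make $s$
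the only start state and $t$ the only accept state. Each word of length $n$ has
exactly one accepting path through $h$. It has another accepting path if and only if
it fails a test.
\end{proof}

The second idea is that the two ends of a word can share the work of locating a
position. Let $L$ and $R$ be deterministic automata, not necessarily total. Write
$\abs L$ for the number of states of $L$, and $L(w)$ for the state reached on
reading $w$.

\begin{df}
The \emph{view} of $y=y_1\dots y_n$ at position $i$ is the triple
\[
  \bigl(L(y_1\dots y_{i-1}),\ y_i,\ R(y_n\dots y_{i+1})\bigr),
\]
provided that both states are defined. We write $L_d$ for the reachable part of the
product of $L$ with a counter of letters modulo $d$.
\end{df}

\begin{thm}\label{views}\leavevmode
\begin{enumerate}
\item For any set $B$ of triples, some test with $\abs L+\abs R$ states is passed by
exactly the words that have no view in $B$.
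\item Let $d,d'$ be coprime with $dd'\ge n$, and let $B_1,\dots,B_n$ be sets of
triples. Some test with $\abs{L_d}+\abs{R_{d'}}$ states is passed by a word of length
$n$ exactly when for no $i$ its view at $i$ is in $B_i$. In particular,
$O(\sqrt n(\abs L+\abs R))$ states suffice.
\end{enumerate}
\end{thm}
\begin{proof}
For (1), take a copy of $L$ and a copy of $R$ with its arrows reversed. Start at the
start state of $L$, and accept at the start state of $R$. For each $(p,a,r)\in B$,
add a transition $p\to r$ on $a$. An accepting path must use exactly one added
transition, and it can use this one at step $i$ if and only if the view at $i$ is
$(p,a,r)$.

For (2), apply (1) to $L_d$ and $R_{d'}$. A view now includes $i-1$ modulo $d$ and
$n-i$ modulo $d'$, so it determines $i$.
\end{proof}

\section{Structure functions}

The dual structure functions of \cite{Few} have the following counterpart.

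\begin{df}
For a word $x$ of length $n$, let $h_x^{*\dag}(m)$ be the least number of states of
an NFA $M$ such that $x\in U_n(M)$ and $\abs{U_n(M)}\le2^m$.
\end{df}

\begin{thm}\label{structure}
For each $\eps>0$ there is a $k_0$ with the following property. For every $n$, a
uniformly random $x\in\{0,1\}^n$ satisfies, with probability at least $1-\eps$,
\[
  \tfrac12\sqrt k\le h_x^{*\dag}(n-k)\le3\sqrt k+7
  \qquad\text{for all integers $k$ with $k_0\le k\le n$.}
\]
\end{thm}
\begin{proof}
By Theorem \ref{count}, the lower bound fails at $k$ with probability at most
$2^{1-k/2}$. For $d^2<n$, cut $x_1\dots x_{d^2}$ into blocks $w_1,\dots,w_d$ of length
$d$. The probability that $w_d$ equals an earlier block is at most $d2^{-d}$. Both
bounds are summable. Choose $k_0$ so that, with probability at least $1-\eps$,
neither event occurs for any $k\ge k_0$ or any $d\ge\sqrt{k_0}$.

Given $k$, let $d=\lceil\sqrt k\rceil$. If $d^2\ge n$, use Theorem \ref{upper}.
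Otherwise let $L$ count modulo $d$ and remember whether the current block is so far a
prefix of $w_d$. Leave undefined the transition that would complete a block equal to
$w_d$. Then $\abs L\le2d$. Let $R$ count modulo $d+1$. Let $B$ consist of the triples
in which, for some $i\le d^2$, the counters show $i-1$ and $n-i$ and the letter is
not $x_i$.

A word of length $n$ beginning with $w_1\dots w_d$ has views only at positions
$i\le d^2$. The counters distinguish these positions, so no view is in $B$. Any other
word of length $n$ has a view in $B$ at its first difference from $x$. Hence exactly
$2^{n-d^2}\le2^{n-k}$ words pass the test of Theorem \ref{views}(1), and $x$ is one of
them. By Theorem \ref{union}, $3d+4\le3\sqrt k+7$ states suffice.
\end{proof}

\section{Determinization and the largest gap}

A subset construction limits how much smaller $A^\dag$ can be than $A_N^\pi$.

\begin{thm}\label{subset}
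If $A^\dag(x)=q$, then $A_N^\pi(x)\le q2^{q-1}$.
\end{thm}
\begin{proof}
Let $M$ be a witness, with start state $s$ and transition function $\delta$. Let $M'$
have as states the pairs $(p,G)$, where $G$ is a set of states of $M$ and $p$ is a
state outside $G$. It starts at $(s,\varnothing)$. On the letter $a$ it may go from
$(p,G)$ to $(p',G')$ if
\[
  p'\in\delta(p,a),\qquad
  G'=\delta(G,a)\cup(\delta(p,a)\setminus\{p'\}),\qquad p'\notin G'.
\]
By induction on $\abs w$, a path of $M$ from $s$ to $p$ labeled $w$ lifts to $M'$ if
and only if it is the only such path. The lift is then unique, and it ends at
$(p,G)$, where $G$ is the set of endpoints of the other paths from $s$ labeled $w$.
Lift the accepting path of $x$, and let its endpoint be the accept state of $M'$. Any
accepting path of $M'$ of length $n=\abs x$ has its label in $U_n(M)=\{x\}$, and so it
is this lift.
\end{proof}

To show that the base $2$ is optimal we need words of large $A_N^\omega$. The next
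statement adapts the loop arguments of \cite[Section 2]{Shift} and
\cite[Proposition 2.5]{CKKRS}.

\begin{thm}\label{norepeat}
If $\abs x=n$ and no word of length $\lambda\ge1$ occurs at two positions of $x$, then
$A_N^\omega(x)\ge(n+1-\lambda^2)/2$.
\end{thm}
\begin{proof}
Suppose an NFA with $q$ states accepts only $x$ at length $n$, and fix an accepting
state sequence $s_0,\dots,s_n$. A \emph{loop} of length $p\ge1$ is a segment
$s_i,\dots,s_{i+p}$ with $s_i=s_{i+p}$. If loops of length $p$ start at $i<j$, then
\[
  (x_1\dots x_{i+p})(x_{i+1}\dots x_j)(x_{j+p+1}\dots x_n)
\]
is accepted, and so equals $x$. Thus $x_{i+1}\dots x_j$ occurs at two positions, and
$j-i<\lambda$. So there are at most $\lambda$ loops of each length.

If a state is visited $c\ge3$ times, then each of the $c-1$ loops between successive
visits can be exchanged with a neighboring one. The resulting word is again $x$, so
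the label of the loop occurs at two positions and is shorter than $\lambda$. There are
at most $\lambda^2$ such short loops in all, whence $n+1\le2q+\lambda^2$.
\end{proof}

Our words list the successive values of a counter. Using an NFA to detect errors in
such a list goes back to Meyer and Stockmeyer \cite{MS}; see Ryzhikov \cite{Ryzhikov}
for a counter of length $2^q-1$ with $q$ states and $q$ letters. To spend only
$1+o(1)$ states per bit over two letters, we use a code of constant weight, so that
only the ones have to be checked.

\begin{thm}\label{gap}
There are binary words $x$, one of each length $n$, such that as $n\to\infty$,
\[
  A_N^\pi(x)\ge A_N^\omega(x)\ge n/2-O(\log^2n)
  \quad\text{and}\quad A^\dag(x)=(1+o(1))\log n.
\]
\end{thm}
\begin{proof}
A \emph{codeword} is a word
\[
  1^g\,0\,u_1\,0\,u_2\,0\cdots u_g\,0,\qquad\abs{u_i}=g-1,
\]
in which $u_1\dots u_g$ has equally many zeros and ones. Its length is $r=g^2+g+1$.
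Let $n$ be large, and let $g$ be the largest integer with $4^r\le\sqrt{\log n}$. All
codewords have the same number of ones. In a concatenation of codewords, $1^g$ occurs
only where a codeword begins.

Use one codeword as a separator $\$$ and the other $b$ as digits $0,\dots,b-1$. As
$g\to\infty$, we have $\log b=(1-o(1))r$. Let $k=\lceil\log n/\log b\rceil$, so that
$kr=(1+o(1))\log n$. For $0\le j<b^k$, the $j$th \emph{record} is $\$$ followed by the
$k$ digits of $j$, least significant first. Let $x$ consist of the first $n$ letters of
the concatenation of the records.

A factor of $x$ of length $2(k+1)r$ contains a whole record. Any occurrence of a record
is aligned with the codewords, and the records are distinct. So such a factor occurs
only once, and Theorem \ref{norepeat} gives the first claim. Theorem \ref{subset} then
gives $A^\dag(x)\ge(1-o(1))\log n$.

For the upper bound, cut words into blocks of length $r$. Block $j$ of $x$, together
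with a carry bit, predicts block $j+k+1$: a separator predicts a separator and sets the
carry to $1$, while a digit $a$ with carry $c$ predicts $(a+c)\bmod b$ and sets the
carry to $\lfloor(a+c)/b\rfloor$. We test a word $y$ of length $n$ as follows.
\begin{enumerate}
\item Each complete block is a codeword, and the last $r$ letters are those of $x$.
This takes $O(2^r)$ states.
\item The first block is $\$$, and the number of consecutive digits $0$ just after it is
congruent to $k$ both modulo $p=\lceil\sqrt k\rceil$ and modulo $p+1$. With one test for
each modulus, this takes $O(2^r\sqrt k)$ states.
\item Wherever a predicted codeword has a $1$ at a position of $y$, so does $y$.
\end{enumerate}
For (3), a deterministic automaton with $O(4^r)$ states holds the carry and the
prediction made by block $j$ while it reads block $j+1$. If the $i$th letter of that
prediction is $1$, then on the $i$th letter of block $j+1$ we also allow a move to the
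first state of a chain $z_1\to\dots\to z_{kr}$. There is only one chain, and its
transitions read both letters. From $z_{kr}$ the letter $0$ leads to an accept state with
both loops. The letter read at $z_{kr}$ is the $i$th letter of block $j+k+1$, as
required.

The word $x$ passes. If $y$ passes, then (2) and $k<p(p+1)$ show that its first $k+1$
blocks are those of $x$. By induction, each later complete block is a codeword with a
$1$ wherever the corresponding block of $x$ has one. Since the two blocks have equally
many ones, they are equal. The remaining letters are fixed by (1), so $y=x$. By Theorem
\ref{union},
\[
  A^\dag(x)\le kr+O(4^r+2^r\sqrt k)=(1+o(1))\log n.\qedhere
\]
\end{proof}

\section{Doubletons and larger sets}

Theorem \ref{upper} does not immediately extend even to two words, since the automaton
has too few states to count up to the position where they first differ. We locate such
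positions by a device from Robson's work on separating words \cite{Robson}. Call a word
of length $\ell$ \emph{aperiodic} if it has no period $p\le\ell/2$. Two occurrences of
such a word start more than $\ell/2$ apart.

\begin{thm}[Robson \cite{Robson}]\label{robson}
For every word $w$, at least one of $w0$ and $w1$ is aperiodic.
\end{thm}
\begin{proof}
Let $\ell=\abs w+1$, and suppose that $w0$ and $w1$ have periods $p,p'\le\ell/2$. Then
$w_{\ell-p}=0$ and $w_{\ell-p'}=1$, so $p\ne p'$ and $p+p'<\ell$. But then
$w_{\ell-p}=w_{\ell-p-p'}=w_{\ell-p'}$.
\end{proof}

\begin{thm}\label{allsets}
Every set $\F\subseteq\{0,1\}^n$ of size $f\ge1$, where $n\ge2$, satisfies
$A^\dag(\F)=O(f\sqrt{n\log n})$, with an absolute implied constant.
\end{thm}
\begin{proof}
Let $\ell=\lceil\sqrt{n\log n}\rceil$ and $d'=\lceil\sqrt n\rceil$. The \emph{tail} of a
word $w$ consists of the last $\ell$ letters of $0^\ell w$. Let $T$ be the tree of
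prefixes of members of $\F$. Whenever $w0$ and $w1$ are both in $T$, mark one of them
that has an aperiodic tail, using Theorem \ref{robson}. Deleting the edges into the
$f-1$ marked words splits $T$ into paths $P_x$, one ending at each $x\in\F$. Let $C_x$
be the set of marked words whose parent is on $P_x$.

Fix $x$ and let $c=\abs{C_x}$. We claim that there is a prime $d_x>d'$ with
$d_x=O((c+1)\ell)$ such that, for $z\in C_x$ and $w\in P_x\cup C_x$,
\begin{equation}\label{separate}
  \text{if $w$ and $z$ have the same tail and $d_x$ divides $\abs w-\abs z$, then $w=z$.}
\end{equation}
If $w\ne z$ and $\abs w=\abs z$, then $w$ is the sibling of $z$ and the tails differ. By
aperiodicity, at most $K=c(2n/\ell+1)+c^2$ pairs of different lengths have equal tails.
The difference of the lengths has at most one prime factor above $d'$. So one of the
first $K+1$ primes above $d'$ works, as does every prime above $n$. By Chebyshev's
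estimates we may take
\[
  d_x=O\bigl(\min\{n,\ \sqrt n+c\ell+c^2\log n\}\bigr).
\]
Since $\min\{n,c^2\log n\}\le c\ell$, the claim follows.

We watch for the tails of $C_x$ as in Aho--Corasick pattern matching \cite{AC}. Say that
a suffix $v$ of $0^\ell w$ is \emph{pending} for $w$ if it is empty or if, for some
$z\in C_x$, it is a prefix of the tail of $z$ and
$\abs w+\ell-\abs v\equiv\abs z\pmod{d_x}$. Let $\sigma_x(w)$ consist of
$\abs w\bmod d_x$ and the longest pending suffix. It takes at most $d_x+c\ell$ values.
If $va$ is pending for $wa$, then $v$ is pending for $w$. Hence $\sigma_x(w)$ and the
letter $a$ determine $\sigma_x(wa)$.

Assign to each $w\in P_x$ the state $(x,\sigma_x(w))$. Whenever $wa\in T$, put a
transition on $a$ from the state of $w$ to the state of $wa$, and start at the state of
the empty word. The resulting automaton $L$ is deterministic. Indeed, suppose that
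$w,w'\in P_x$ have the same state and that $wa,w'a\in T$. Then
$\sigma_x(wa)=\sigma_x(w'a)$. If both words are on $P_x$, they have the same state. If
one is in $C_x$, its whole tail is pending, so $wa=w'a$ by \eqref{separate}. Since
$\sum_x\abs{C_x}=f-1$, we have $\abs L=O(f\ell)$.

Let $R$ count modulo $d'$, and let
\[
  B=\{(L(w),\,a,\,(n-\abs w-1)\bmod d') : w\in T,\ \abs w<n,\ wa\notin T\}.
\]
For $w\in T$, the first and third coordinates determine the path $P_x$ containing $w$,
and $\abs w$ modulo $d_xd'>n$. Hence they determine $w$, and no member of $\F$ has a view
in $B$. Any other word of length $n$ has a view in $B$ where it first leaves $T$. Now
apply Theorems \ref{views}(1) and \ref{union}.
\end{proof}

\section{Automatic complexity of random sets}

We now prove the bound of Conjecture \ref{conj} for random sets. Throughout this section
$\F=\{X_1,\dots,X_f\}$, where the $X_\alpha$ are independent and uniform on $\{0,1\}^n$,
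and $n$ is large. Implied constants are absolute. Say that some tests \emph{define} $\F$
if the words of length $n$ passing all of them are exactly the members of $\F$. We treat
three ranges of $f$.

\begin{thm}\label{few}
If $f\le\sqrt n$, then with probability at least $1-1/n$ a test with $O(\sqrt{fn})$
states defines $\F$.
\end{thm}
\begin{proof}
Let $\ell=\lceil2\log n\rceil<n$. Except with probability at most $f^22^{-\ell}\le1/n$,
the prefixes of length $\ell$ of the $X_\alpha$ are distinct. Let $L$ follow the tree of
these prefixes. On completing that of $X_\alpha$ it enters an absorbing state $\alpha$,
and on leaving the tree earlier it enters an absorbing state $\bot$. Let $R$ have one
state. Let $B_i$ forbid the state $\bot$, and forbid the state $\alpha$ together with a
letter other than the $i$th letter of $X_\alpha$. Apply Theorem \ref{views}(2) with
$d=\lceil\sqrt{n/f}\rceil$ and $d'=fd+1$. Each state of the tree is reached at only one
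time, so the test has at most $f\ell+(f+1)d+d'=O(\sqrt{fn})$ states.
\end{proof}

For large $f$ we store a Bloom filter \cite{Bloom} that has no false positives.

\begin{thm}\label{many}
If $n^4\le f\le2^n$, then with probability at least $1-(3/4)^n$ a test with
$O(\sqrt{fn})$ states defines $\F$.
\end{thm}
\begin{proof}
Let $k=\lceil\frac12\log(fn)\rceil<n$ and $r=\lceil\frac12\log(f/n)\rceil+4$. Then
$2^{k+r}\ge16f$ and $2^r\ge16n^{3/2}$. There are at least $2^r/(2r)\ge n$ irreducible
polynomials of degree $r$ in $\mathbb F_2[t]$. Choose distinct ones $P_1,\dots,P_n$.
Identify a word $v_0v_1\dots$ with the polynomial $\sum_jv_jt^j$.

Take a state $(i,\rho)$ for each $i\le n$ and each residue $\rho$ modulo $P_i$, with a
transition $(i,a+t\rho)\to(i,\rho)$ on each letter $a$. The states $(i,0)$ accept. Then
$v$ is accepted from $(i,\rho)$ exactly when $v\equiv\rho\pmod{P_i}$. The test starts at
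the root of the tree of words of length less than $k$. On the letter that completes a
word $u$ of length $k$, it may move to any $(i,\rho)$ such that no $uv\in\F$ has
$v\equiv\rho\pmod{P_i}$. There are at most $2^k+n2^r=O(\sqrt{fn})$ states, and all
members of $\F$ pass.

Fix a word $y=uv$ of length $n$, with $\abs u=k$. Let $S_\alpha$ be the set of those $i$
for which $X_\alpha$ has the form $uv'$ with $v'\ne v$ and $v'\equiv v\pmod{P_i}$. If
$y\notin\F$ passes, then $\sum_\alpha\abs{S_\alpha}\ge n$. For a nonempty set $J$ of
indices, $\prod_{i\in J}P_i$ has at most $2^{n-k-r\abs J}$ nonzero multiples of degree
less than $n-k$. So $\Pr(J\subseteq S_\alpha)\le2^{-k-r\abs J}$. Using $3n2^{-r}\le1$, we
get
\begin{align*}
  \E\,4^{\abs{S_\alpha}}=\sum_J3^{\abs J}\Pr(J\subseteq S_\alpha)
  &\le1+2^{-k}\bigl((1+3\cdot2^{-r})^n-1\bigr)\\
  &\le1+6n2^{-k-r}\le1+\frac{3n}{8f}.
\end{align*}
By independence and Markov's inequality, $\sum_\alpha\abs{S_\alpha}\ge n$ has probability
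at most $e^{3n/8}4^{-n}$. Sum over the $2^n$ words $y$, and note that $e^{3/8}/2<3/4$.
\end{proof}

In the remaining range we check overlapping windows in a bounded number of projections of
the word. This resembles sequencing by hybridization with gapped probes \cite{FPU}, where
a wrong continuation is likewise refuted by the windows that follow it.

\begin{thm}\label{middle}
If $\sqrt n\le f\le n^4$, then with probability tending to $1$, tests with
$O(\sqrt{fn})$ states in all define $\F$.
\end{thm}
\begin{proof}
Let $k$ be least with $4^k\ge2^{18}f$. Then
\[
  2^k=O(\sqrt f),\qquad f\le2^{2k},\qquad n\le2^{4k},\qquad k=\Theta(\log n).
\]
Cut each word into $N=\lfloor n/16\rfloor$ \emph{columns} in $\mathbb F_2^{16}$, ignoring
leftover letters at the end. For a linear functional $\phi$ on $\mathbb F_2^{16}$, let
$\phi(y)$ be the sequence of its values on the columns of $y$. A \emph{window} is an
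interval of $2k$ column indices.

\emph{The tests.} We impose two conditions on a word $y$ of length $n$.
\begin{enumerate}
\item The first $2k$ columns of $y$ are those of some $X_\alpha$.
\item For each $\phi$ and each window, $\phi(y)$ agrees on that window with some
$\phi(X_\beta)$.
\end{enumerate}
For (1), let $\ell=32k$, so that $\ell^4\le f\le2^\ell$. With probability tending to $1$,
Theorem \ref{many} gives a test with $O(\sqrt{f\ell})$ states that defines the set of
prefixes of length $\ell$. Add a clock that freezes this test after $\ell$ letters. This
takes $O(\ell\sqrt{f\ell})=O(\sqrt{fn})$ states.

For (2), fix one of the $2^{16}$ functionals. Let $L$ remember the unfinished column and
the values of $\phi$ on the last $k$ finished columns. Let $R$ do the same from the right,
after skipping the leftover letters. Both have $O(2^k)$ states. The view at position $16j$
determines $\phi(y)$ on the window $[j-k+1,j+k]$. So Theorem \ref{views}(2) gives a test
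with $O(\sqrt{fn})$ states.

\emph{Two likely events.} Let $E_1$ be the event that, for all $\alpha\ne\beta$ and every
interval of $k$ columns, at most $2^8$ functionals $\phi$ have
$\phi(X_\alpha)=\phi(X_\beta)$ on the interval. These functionals form a subspace, and nine
given linearly independent functionals lie in it with probability $2^{-9k}$. So $E_1$ fails
with probability $O(f^2n2^{-9k})=O(2^{-k})$.

A \emph{deviation} consists of an index $\alpha$, a column index $j$ with $2k<j\le N-k$,
and vectors $\Delta_0,\dots,\Delta_{k-1}\in\mathbb F_2^{16}$ with $\Delta_0\ne0$. There are
at most $fn2^{16k}\le2^{22k}$ deviations. Fix one. Let $Y$ be obtained from $X_\alpha$ by
adding $\Delta_h$ to column $j+h$ for $0\le h<k$. Let $\Phi$ be the set of the $2^{15}$
functionals with $\phi(\Delta_0)=1$. Each of the windows
\[
  I_h=[j+h-2k+1,\ j+h],\qquad0\le h<k,
\]
contains $[j-k,j]$. Say that $\beta$ \emph{covers} $(\phi,h)$ if $\phi(X_\beta)=\phi(Y)$ on
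$I_h$. For $\beta\ne\alpha$ let
\[
  Z_\beta=\max_{\phi\in\Phi}\abs{\{h:\beta\text{ covers }(\phi,h)\}}.
\]
Condition on $X_\alpha$, so that the $Z_\beta$ are independent. The windows $I_h$ all
overlap. Hence if $Z_\beta\ge u\ge1$, then for some $\phi\in\Phi$ and some $h$, the sequences
$\phi(X_\beta)$ and $\phi(Y)$ agree on $2k+u-1$ consecutive columns starting at the left end
of $I_h$. Thus $\Pr(Z_\beta\ge u)\le2^{15}k\,2^{-(2k+u-1)}$, and
\[
  \E\,(3/2)^{Z_\beta}\le1+2^{16}k4^{-k}\sum_{u\ge1}(3/4)^u\le1+\frac kf.
\]
It follows that
\[
  \Pr\Bigl(\sum_{\beta\ne\alpha}Z_\beta\ge128k\Bigr)\le e^k(2/3)^{128k}\le2^{-70k}.
\]
So the event $E_2$, that $\sum_{\beta\ne\alpha}Z_\beta<128k$ for every deviation, fails with
probability at most $2^{-48k}$.

\emph{Correctness.} Assume $E_1$ and $E_2$, let $y$ satisfy (1) and (2), and take $\alpha$
from (1). We claim that $y$ agrees with $X_\alpha$ on the first $N-k$ columns. If not, let $j$
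be the first column where they differ, and take the deviation for which $Y$ agrees with $y$
through column $j+k-1$. By (2), each of the $2^{15}k$ pairs $(\phi,h)$ with $\phi\in\Phi$ is
covered by some $\beta$. Here $\beta\ne\alpha$, because $j\in I_h$ and $\phi(\Delta_0)=1$. If
$\beta$ covers $(\phi,h)$, then $\phi(X_\beta)=\phi(X_\alpha)$ on $[j-k,j-1]$. So by $E_1$,
each $\beta\ne\alpha$ covers at most $2^8Z_\beta$ of these pairs. This gives
$\sum_{\beta\ne\alpha}Z_\beta\ge128k$, contradicting $E_2$.

Finally, make the same construction for the reversals of the $X_\alpha$, and reverse the
resulting tests. Every member of $\F$ passes all the tests. With probability tending to $1$,
any $y$ that passes them all agrees with some $X_\alpha$ outside its last $16(k+1)$ letters,
and with some $X_\beta$ outside its first $16(k+1)$ letters. As $k=O(\log n)$, the words
$X_\alpha$ and $X_\beta$ then share $k$ consecutive columns. By $E_1$ we have $\alpha=\beta$,
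and so $y=X_\alpha$.
\end{proof}

\begin{thm}\label{randomsets}
There is an absolute constant $C$ with the following property. Let
$1\le f=f(n)\le2^{n-1}$, and let $\F$ consist of $f$ independent uniformly random binary
words of length $n$. With probability tending to $1$ as $n\to\infty$,
\[
  \sqrt{f(n-\log f)/2}-1\le A^\dag(\F)\le C\sqrt{fn}.
\]
In particular, $A^\dag(\F)$ has order $\sqrt{fn}$ when $f\le2^{(1-\eps)n}$ for a fixed
$\eps>0$.
\end{thm}
\begin{proof}
The upper bound follows from Theorems \ref{few}, \ref{many}, \ref{middle} and \ref{union}.
Let $\tau=f(n-\log f)$. By concavity in $f$ we have $\tau\ge n$. By Theorem \ref{count} with
$m=\log f$, the lower bound fails with probability at most $2^{3-2\sqrt{2\tau}}$.
\end{proof}

Taking $f$ constant shows that, for doubletons and for sets of any other fixed size, Theorem
\ref{allsets} is within a factor $O(\sqrt{\log n})$ of the best possible bound.

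\end{document}
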